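\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=MidnightBlue]{hyperref}

\allowdisplaybreaks

\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hstar}{\mathfrak h_\star}
\newcommand{\wtO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Hitting-Time Bound\\ for Asynchronous Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of Q-learning along one trajectory of a
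finite irreducible behavior chain. Let $H$ be the effective horizon,
$\mumin$ the smallest stationary state--action probability, and $\hstar$
the maximal mean hitting time of the reversed chain. \citet{peng2026q}
proved that, with zero initialization and a constant step size,
\[
 \wtO\left(\frac{H^4}{\mumin\varepsilon^2}+\hstar\right)
\]
transitions make the last iterate $\varepsilon$-accurate with high
probability. We give a short proof of this theorem with the same
assumptions, step size, and logarithmic factors. A logarithmic change of
variable and one supermartingale show that Q-learning stays close to the
noiseless iteration that updates the same coordinates in the same order.
The error of that iteration is controlled by the time the trajectory needs
to contain an independent random word as a subsequence. Only the first
letter costs a worst-case hitting time. By Kac's formula, each later letter
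costs at most $2/\mumin$ on average. The proof needs no variance estimate,
Bellman envelope, reverse-time particle, or compensating potential. It
yields an explicit error bound for every constant step size, from which
the guarantee for an empirically calibrated step also follows.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Asynchronous Q-learning revises one entry of a table of action values at
each step of an observed trajectory. Its error has two sources. Each
update uses a noisy sample of the Bellman operator, and the entries are
updated in an order that the learner does not choose.

Write $H=(1-\gamma)^{-1}$ for the effective horizon and $\mumin$ for the
smallest stationary state--action probability. For a behavior chain with
mixing time $t_{\mathrm{mix}}$, \citet{li2024q} showed that
$\wtO(H^4/(\mumin\varepsilon^2)+Ht_{\mathrm{mix}}/\mumin)$ transitions
suffice for sup-norm accuracy $\varepsilon\le1$. For zero initialization,
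\citet[Theorem~3.1]{peng2026q} improved this to
\begin{equation}\label{eq:intro-rate}
 \wtO\left(\frac{H^4}{\mumin\varepsilon^2}+\hstar\right),
\end{equation}
where $\hstar$ is the maximal mean hitting time of the reversed
state--action chain. The chain may be periodic, and the second term has no
factor of $H$. The absence of that factor is delicate. Information must
pass through about $H$ successive Bellman backups, so a proof cannot
afford to wait for the chain to cover its state space once per backup.

We give a simpler proof of \eqref{eq:intro-rate}. Let $\bar Q_t$ be the
table obtained by updating the same coordinates as Q-learning, with the
exact Bellman operator in place of its sample. We first show that, up to a
logarithm, the Q-learning iterate $Q_t$ stays within $\sqrt{\eta H^3}$ of
$\bar Q_t$ when the step size is $\eta$. To do so, we compare $\theta Q_t$
with $\log(1+\theta\bar Q_t)$ for a small $\theta$ of either sign. On this
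scale the noise has exponential moment exactly one, so its variance never
has to be estimated.

We then show that $\bar Q_t$ converges. Draw a path $Z_1=x,Z_2,\ldots,Z_k$
of a lazy version of the optimal-policy chain, independently of the data.
The error of $\bar Q_t$ at $x$ has been contracted $k$ times, except on
paths for which the trajectory has not yet visited $Z_k,\ldots,Z_1$ in
that order. Reaching $Z_k$ takes $O(1+\hstar)$ steps on average. After
that, the trajectory only has to travel from a random successor of a pair
back to that pair. This amounts to completing an excursion, and by Kac's
formula it takes $O(1/\mumin)$ steps on average. The hitting time is
therefore paid once.

Together these estimates bound the error for every constant step size
(Theorem~\ref{thm:general}). Substituting the step size of
\citet{peng2026q} gives \eqref{eq:intro-rate}. The same bound recovers
that paper's guarantee for a step size chosen from visit counts
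(Corollary~\ref{cor:calibrated}).

\subsection{Related work}

Finite-time bounds for asynchronous Q-learning were obtained by
\citet{qu2020finite} and \citet{li2022async,li2024q}, among others.
Subtracting a running average of the noise at each coordinate and then
inducting on time goes back to \citet{tsitsiklis1994asynchronous}.
\citet{haskell2016empirical} and \citet[Proposition~4.4]{zeng2020async}
compare a sampled asynchronous iteration with the exact iteration on the
same schedule. Their algorithms average a batch of simulator calls at each
update, whereas Q-learning uses one sample. Bounding the negative part of
the error through a fixed optimal policy is also an established step
\citep{li2024q,lee2026sign,peng2026q}.

Sharp horizon dependence is usually derived from a bound on total variance
\citep{azar2013minimax}. Such a bound can be encoded in a quadratic
function of the optimal values, as in \citet{lee2025quasi} and
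\citet[Lemma~4.1]{peng2026q}. The second-order term of our logarithm plays
the same role. Mean-one factors that are affine in the observation are the
basis of concentration by betting \citep{waudby2024betting}.

Asynchronous linear iterations have been analyzed by asking which walks a
given update order has accounted for \citep{ozdaglar2014async}. A
deterministic analogue is the path-relaxation property of shortest-path
algorithms \citep[Chapter~24]{cormen2009algorithms}. We combine this
viewpoint with Kac's formula.

\subsection{Relation to the earlier proof}
\label{sec:relation}

The only previous proof of \eqref{eq:intro-rate} that we know is that of
\citet{peng2026q}. It confines the iterates by two perturbed Bellman fixed
points and leaves a product of random matrices built from the
\emph{sampled} transitions. Error moves through this product along a path
that depends on the trajectory. The path is studied in reverse time, as a
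particle whose hitting costs are offset by a potential. This method comes
from the analysis of TD learning in \citet{peng2026td} and is also used by
\citet{kaya2026sharp}.

Our first step removes the sampling noise from the propagation as well.
The path followed by the error is then independent of the trajectory, and
we can search for it in forward time. Table~\ref{tab:comparison} lists
what is replaced. We keep two elementary observations from
\citet[Lemmas~5.1 and~A.1]{peng2026q}: the return equation bounds the mean
time back from a successor, and forward hitting times are at most
$2\hstar$. Both are proved in Lemma~\ref{lem:hitting} in the form we need.
Time reversal occurs only in the second, which serves to express the
result in terms of $\hstar$.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.15\linewidth}p{0.45\linewidth}p{0.33\linewidth}@{}}
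\toprule
Task & \citet{peng2026q} & This paper\\
\midrule
Sampling error &
Variance certificate, resolvent bound, two fixed-point envelopes,
Freedman's inequality on visit clocks, two auxiliary evaluation runs &
Concavity of $\log(1+\theta z)$ and one supermartingale\\[3pt]
Initialization &
Fundamental-matrix identity, compensating potential, reverse particle,
excursion reversal, coupled lifetime inequalities, change of measure &
Greedy search for an independent word and Kac's formula\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:results}
contains the statements. The two estimates are proved in
Sections~\ref{sec:tracking} and~\ref{sec:initialization}, and
Section~\ref{sec:discussion} comments on their scope.
Appendix~\ref{app:main} adds them and substitutes the step size.
Appendix~\ref{app:calibrated} treats calibration and is not needed for the
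main theorem.

\section{Problem Formulation}
\label{sec:setup}
We use the model of \citet{peng2026q}. The state space $\mathcal S$ and
the nonempty action sets $\mathcal A(s)$ are finite, $\mathcal X$ is the
set of admissible state--action pairs, and $d=|\mathcal X|$. The data are
pairs $X_t=(S_t,A_t)$ and rewards $R_t\in[0,1]$, and $X_0$ has an
arbitrary law. Put $\mathcal F_t=\sigma(X_0,R_0,\ldots,R_{t-1},X_t)$.
Given $\mathcal F_t$, the joint law of $(R_t,S_{t+1})$ is a fixed function
of $X_t$. When $X_t=x$, the reward has mean $r(x)$ and the next state has
law $P(\cdot\mid x)$. The two may be dependent. The next action is then
drawn afresh from a fixed behavior policy $b(\cdot\mid S_{t+1})$.

For a policy $\pi$, set $K_\pi(x,(v,c))=P(v\mid x)\pi(c\mid v)$. Thus
$(X_t)$ is a Markov chain with kernel $K_b$, which we assume to be
irreducible. Let $\mu$ be its stationary law and
$K_b^*(x,y)=\mu(y)K_b(y,x)/\mu(x)$ its reversal. We write $\E_y$ and
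$\E_y^*$ for expectations under $K_b$ and $K_b^*$ started at $y$. With
$\tau_x=\inf\{t\ge0:X_t=x\}$ and $\tau_x^+=\inf\{t\ge1:X_t=x\}$, define
\[
 \mumin=\min_x\mu(x),\qquad
 \hstar=\max_{x,y}\E_y^*\tau_x,\qquad
 F=1+2\hstar.
\]

Fix $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$. The Bellman operator
\[
 (\mathcal Tq)(x)=r(x)+\gamma\sum_vP(v\mid x)\max_c q(v,c)
\]
is monotone and has a unique fixed point $Q^*\in[0,H]^d$. Let $\pi^*$ be a
deterministic policy that is greedy for $Q^*$. Given a step size
$\eta\in(0,1]$, Q-learning and its noiseless counterpart start from
$Q_0=\bar Q_0=0$ and change only the visited coordinate:
\begin{align}
 Q_{t+1}(X_t)&=(1-\eta)Q_t(X_t)+\eta\bigl[R_t+\gamma V_t(S_{t+1})\bigr],
 \label{eq:q-update}\\
 \bar Q_{t+1}(X_t)&=(1-\eta)\bar Q_t(X_t)+\eta(\mathcal T\bar Q_t)(X_t).
 \label{eq:mean-update}
\end{align}
Here $V_t(s)=\max_aQ_t(s,a)$, and likewise
$\bar V_t(s)=\max_a\bar Q_t(s,a)$. Inequalities and scalar functions act
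on vectors entrywise. By induction, $0\le Q_t\le H$ and
$0\le\bar Q_t\le Q^*$.

Besides the strong Markov property, we use two textbook facts.
\emph{Kac's formula} states that $\E_x\tau_x^+=1/\mu(x)$ for a finite
irreducible chain. \emph{Ville's inequality} states that a nonnegative
supermartingale $(M_t)_{0\le t\le T}$ satisfies
$\Prob(\max_tM_t\ge a)\le\E M_0/a$ for every $a>0$.

\section{Main Results}
\label{sec:results}
\subsection{A constant step size}

The following is Theorem~3.1 of \citet{peng2026q}, with its unspecified
numerical constant taken to be $2^{16}$.

\begin{theorem}[Hitting-time bound]\label{thm:main}
Let $T\ge1$ be an integer, $\varepsilon\in(0,1]$, and $\delta\in(0,1)$.
Run \eqref{eq:q-update} with
\[
 \eta=\frac{\varepsilon^2}{4096H^3L_T},\qquad\text{where}\quad
 L_T=\log\frac{64dH(T+1)}{\delta\varepsilon\mumin}.
\]
Then $\Prob(\|Q_T-Q^*\|_\infty\le\varepsilon)\ge1-\delta$ whenever
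\begin{equation}\label{eq:samples}
 T\ge2^{16}\left(\frac{H^4L_T}{\mumin\varepsilon^2}+\hstar\right)L_T.
\end{equation}
\end{theorem}

We deduce it from a bound that does not require the step size to be tuned.

\begin{theorem}[Every constant step size]\label{thm:general}
For $\eta\in(0,1]$, $T\ge1$, and $\delta\in(0,1)$, with probability at
least $1-\delta$,
\begin{equation}\label{eq:general}
 \|Q_T-Q^*\|_\infty\le
 3\sqrt{\eta H^3\log\frac{4(d+T)}\delta}
 +He^{-\eta\mumin T/(16H)}
 +\frac{4dH}{\delta}\,e^{-T/(8+16\hstar)}.
\end{equation}
\end{theorem}

\paragraph{Proof overview.}
The first term of \eqref{eq:general} bounds $\|Q_T-\bar Q_T\|_\infty$
(Proposition~\ref{prop:tracking}). The other two bound
$\|\bar Q_T-Q^*\|_\infty$ (Proposition~\ref{prop:forgetting}). The
remaining arithmetic for both theorems is in Appendix~\ref{app:main}.

\subsection{A step size chosen from visit counts}

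The second term of \eqref{eq:general} does not involve $\delta$. As a
result, one step size works for all confidence levels, and we recover
Theorem~3.3 of \citet{peng2026q} without its higher-power propagation
estimate. The rule in that theorem counts the visits $N_n(x)$ to each pair
at times $0,\ldots,n-1$ and sets
\[
 M_n=\max\{1,\min_xN_n(x)\},\quad
 \ell_n=\log\bigl(16dH(n+8)^2\bigr),\quad
 \widehat\eta=\min\left\{\frac1H,\frac{2^{18}H\ell_n}{M_n}\right\}.
\]
It then runs \eqref{eq:q-update} from zero, with step size $\widehat\eta$,
on the next $n$ transitions. Call the final table $\widehat Q$.

\begin{corollary}[Calibrated step size]\label{cor:calibrated}
Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and
$L_n=\log\bigl(64dH(n+8)^2/(\delta\mumin)\bigr)$. Then
$\Prob(\|\widehat Q-Q^*\|_\infty\le\varepsilon)\ge1-\delta$ whenever
\begin{equation}\label{eq:calibrated-samples}
 n\ge2^{28}\left(\frac{H^4\ell_n}{\mumin\varepsilon^2}+\hstar\right)L_n.
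\end{equation}
\end{corollary}

\section{Tracking the Noiseless Iteration}
\label{sec:tracking}
This section bounds the sampling error. It uses the conditional law of
$(R_t,S_{t+1})$ and nothing about how often the pairs are visited.

\begin{proposition}[Uniform tracking]\label{prop:tracking}
For $\eta\in(0,1]$, $T\ge1$, and $L>0$, with probability at least
$1-2(d+T)e^{-L}$,
\[
 \max_{t\le T}\|Q_t-\bar Q_t\|_\infty\le3\sqrt{\eta H^3L}.
\]
\end{proposition}

\begin{proof}
We may assume $\eta HL\le1/4$, since otherwise the bound exceeds $H$. Fix
one of the two values $\theta=\pm\sqrt{\eta L/H}$, so that
$|\theta|H\le1/2$, and put
\[
 \psi(z)=\log(1+\theta z),\qquad 0\le z\le H.
\]
For either sign, $\psi$ is concave, $\psi(0)=0$, $\psi(z)\le\theta z$, and
$\psi'(z)=\theta-\theta^2z/(1+\theta z)\ge\theta-2\eta L$. Hence, for
$u\in[0,1]$ and $z\in[0,H]$,
\begin{equation}\label{eq:commute}
 \theta u+\gamma\psi(z)\le\theta u+\psi(\gamma z)
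 \le\psi(u+\gamma z)+2\eta L.
\end{equation}

\emph{The noise.}
Let $Y_t=R_t+\gamma\bar V_t(S_{t+1})\in[0,H]$, let
$m_t=\E[Y_t\mid\mathcal F_t]=(\mathcal T\bar Q_t)(X_t)$, and set
$\xi_t=\psi(Y_t)-\psi(m_t)$. Then
\[
 \E[e^{\xi_t}\mid\mathcal F_t]
 =\frac{\E[1+\theta Y_t\mid\mathcal F_t]}{1+\theta m_t}=1.
\]
Define $W_0=0$ and $W_{t+1}(X_t)=(1-\eta)W_t(X_t)+\xi_t$, with the other
coordinates unchanged. Since $e^{(1-\eta)w}\le e^w+1$ for every real $w$,
the process $\sum_xe^{W_t(x)}+T-t$, $0\le t\le T$, is a nonnegative
supermartingale starting at $d+T$. By Ville's inequality, with probability
at least $1-(d+T)e^{-L}$,
\begin{equation}\label{eq:good}
 W_t\le L\qquad\text{for all }t\le T.
\end{equation}

\emph{The comparison.}
Put $D_t=\theta Q_t-\psi(\bar Q_t)$. For every state $s$,
\[
 \theta V_t(s)-\psi(\bar V_t(s))\le\max_aD_t(s,a).
\]
To see this, take $a$ greedy for $Q_t$ if $\theta>0$, in which case $\psi$
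is increasing, and take $a$ greedy for $\bar Q_t$ if $\theta<0$. Together
with \eqref{eq:commute}, this gives
\[
 \theta\bigl[R_t+\gamma V_t(S_{t+1})\bigr]
 \le\psi(Y_t)+2\eta L+\gamma\max_xD_t(x).
\]
By concavity,
$\psi(\bar Q_{t+1}(X_t))\ge(1-\eta)\psi(\bar Q_t(X_t))+\eta\psi(m_t)$.
Subtracting this from $\theta$ times \eqref{eq:q-update} yields
\[
 D_{t+1}(X_t)\le(1-\eta)D_t(X_t)
 +\eta\bigl[\xi_t+2\eta L+\gamma\max_xD_t(x)\bigr].
\]
The noise cancels in $U_t=D_t-\eta W_t$. On the event \eqref{eq:good} we
have $D_t\le U_t+\eta L$, and so
\[
 U_{t+1}(X_t)\le(1-\eta)U_t(X_t)
 +\eta\bigl[(2+\gamma)\eta L+\gamma\max_xU_t(x)\bigr].
\]
As $U_0=0$, induction gives $U_t\le(2+\gamma)H\eta L=(3H-1)\eta L$ for
$t\le T$. Therefore
\[
 \theta(Q_t-\bar Q_t)\le D_t\le3H\eta L=|\theta|\cdot3\sqrt{\eta H^3L}.
\]
A union bound over the two signs of $\theta$ finishes the proof.
\end{proof}

\section{Forgetting the Initialization}
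\label{sec:initialization}
It remains to bound $Q^*-\bar Q_T$, which depends on the data only through
the order of the visits.

\subsection{Hitting times and returns from a successor}

Write $h(y,x)=\E_y\tau_x^+$ and $\kappa=1/(2F)$. Part~(b) of the next
lemma is a discrete form of Khas'minskii's lemma
\citep[see][]{fitzsimmons1999kac}. Part~(c) is what keeps $H$ from
multiplying $\hstar$.

\begin{lemma}[Three hitting-time estimates]\label{lem:hitting}
For all $x,y\in\mathcal X$,
\begin{enumerate}
\item[\textup{(a)}] $h(y,x)\le F$;
\item[\textup{(b)}] $\E_y(1+\kappa)^{\tau_x^+}\le1+2\kappa h(y,x)\le2$;
\item[\textup{(c)}] $\sum_zK_{\pi^*}(x,z)\,h(z,x)\le2/\mumin$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y\ne x$. A finite path visits $y$ and later $x$ exactly when its
reversal visits $x$ and later $y$. So the time the stationary forward
chain needs to visit $y$ and then $x$ has the same law as the time the
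stationary reversed chain needs to visit $x$ and then $y$. The first has
mean at least $h(y,x)$, and the second has mean at most $2\hstar$. The
case $y=x$ follows from the first-step equation
\begin{equation}\label{eq:first-step}
 h(y,x)=1+\sum_{z\ne x}K_b(y,z)h(z,x).
\end{equation}

(b) The second inequality is (a). For the first, we show by induction on
$j$ that $u_j(y)=\E_y(1+\kappa)^{\min\{\tau_x^+,j\}}$ is at most
$1+2\kappa h(y,x)$ for all $y$. We have $u_0=1$. Conditioning on the first
step and using \eqref{eq:first-step} gives
\[
 u_{j+1}(y)\le(1+\kappa)\bigl[1+2\kappa(h(y,x)-1)\bigr]
 \le1+2\kappa h(y,x),
\]
because the bracket is at most $2$. Now let $j\to\infty$.

(c) Let $g(v)=\sum_cb(c\mid v)\E_{(v,c)}\tau_x$ be the mean time to reach
$x$ from state $v$ with a fresh behavior action. By Kac's formula,
\[
 1+\sum_vP(v\mid x)g(v)=h(x,x)\le1/\mumin.
\]
Started at $z=(v,\pi^*(v))$, the chain returns to the state $v$ no later
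than $\tau_z^+$, and at that return it draws a fresh action. Hence
$h(z,x)\le1/\mumin+g(v)$. Average over $v\sim P(\cdot\mid x)$.
\end{proof}

\subsection{A random word and its waiting time}

Let $G$ be a convex combination of $I$ and $K_{\pi^*}$. By Kac's formula
and Lemma~\ref{lem:hitting}(c),
\begin{equation}\label{eq:back}
 \sum_zG(x,z)h(z,x)\le2/\mumin\qquad\text{for every }x.
\end{equation}
Let $Z_1=x,Z_2,\ldots$ be a Markov chain with kernel $G$, independent of
the data. For $t,k\ge0$, define
\[
 p_t(k,x)=\Prob\bigl((Z_k,\ldots,Z_1)\text{ is not a subsequence of }
 (X_0,\ldots,X_{t-1})\bigm|X_0,X_1,\ldots\bigr).
\]
A subsequence need not be contiguous. The empty word always occurs, so
$p_t(0,x)=0$.

\begin{lemma}[Waiting for a random word]\label{lem:word}
If $T\ge1$ and $k=\lceil\mumin T/16\rceil$, then
$\E p_T(k,x)\le2e^{-T/(8F)}$ for every $x$.
\end{lemma}

\begin{proof}
Match the letters greedily: put $\sigma_{k+1}=0$ and
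$\sigma_j=\inf\{t>\sigma_{j+1}:X_t=Z_j\}$ for $j=k,\ldots,1$. Then
$\E p_T(k,x)\le\Prob(\sigma_1\ge T)$. Conditioning on the word does not
change the law of the trajectory, so the strong Markov property and
Lemma~\ref{lem:hitting}(b) give
\[
 \E\bigl[(1+\kappa)^{\sigma_1}\bigm|Z_1,\ldots,Z_k\bigr]
 \le2\prod_{j=1}^{k-1}\bigl(1+2\kappa h(Z_{j+1},Z_j)\bigr).
\]
The factor $2$ accounts for reaching $Z_k$ from $X_0$. By \eqref{eq:back},
the $j$th factor of the product has conditional mean at most
$1+4\kappa/\mumin$ given $Z_1,\ldots,Z_j$. Thus
\[
 \E(1+\kappa)^{\sigma_1}\le2e^{4\kappa(k-1)/\mumin}\le2e^{\kappa T/4}.
\]
Since $1+\kappa\ge e^{\kappa/2}$, Markov's inequality gives
$\Prob(\sigma_1\ge T)\le2e^{-\kappa T/4}=2e^{-T/(8F)}$.
\end{proof}

\begin{proposition}[Convergence of the noiseless iteration]
\label{prop:forgetting}
For $\eta\in(0,1]$, $T\ge1$, and $\rho>0$,
\[
 \Prob\left(\|Q^*-\bar Q_T\|_\infty>He^{-\eta\mumin T/(16H)}+\rho\right)
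 \le\frac{2dH}{\rho}\,e^{-T/(8F)}.
\]
\end{proposition}

\begin{proof}
Put $\Delta_t=Q^*-\bar Q_t\in[0,H]^d$, and take
\[
 \beta=1-\eta/H,\qquad
 G=\beta^{-1}\bigl[(1-\eta)I+\eta\gamma K_{\pi^*}\bigr].
\]
Since $Q^*=r+\gamma K_{\pi^*}Q^*$ and
$\mathcal T\bar Q_t\ge r+\gamma K_{\pi^*}\bar Q_t$, the update
\eqref{eq:mean-update} gives $\Delta_{t+1}(X_t)\le\beta(G\Delta_t)(X_t)$.
We prove by induction on $t$ that
\begin{equation}\label{eq:word-bound}
 \Delta_t(x)\le H\bigl(\beta^k+p_t(k,x)\bigr)
 \qquad\text{for all }k\ge0\text{ and }x\in\mathcal X.
\end{equation}
If $t=0$ or $k=0$, the right side is at least $H$. Now pass from $t$ to
$t+1$ with $k\ge1$. If $X_t\ne x$, neither side changes, because the word
ends in $x$. If $X_t=x$, the word occurs in $(X_0,\ldots,X_t)$ exactly
when $(Z_k,\ldots,Z_2)$ occurs in $(X_0,\ldots,X_{t-1})$. Hence
$p_{t+1}(k,x)=\sum_zG(x,z)p_t(k-1,z)$, and
\[
 \Delta_{t+1}(x)\le\beta H\sum_zG(x,z)\bigl(\beta^{k-1}+p_t(k-1,z)\bigr)
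 \le H\bigl(\beta^k+p_{t+1}(k,x)\bigr).
\]
This proves \eqref{eq:word-bound}. With $k=\lceil\mumin T/16\rceil$, it
gives
\[
 \|\Delta_T\|_\infty\le He^{-\eta\mumin T/(16H)}+H\sum_xp_T(k,x).
\]
Apply Lemma~\ref{lem:word} and Markov's inequality to the last term.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The proof treats the two sources of error separately.
Proposition~\ref{prop:tracking} handles the sampling noise for any rule
that selects the updated pair from the past, including an adaptive
behavior policy. The behavior chain enters only through the waiting time
in Lemma~\ref{lem:word}. To treat another sampling scheme, it is enough to
bound that waiting time.

As in \citet{peng2026q}, the table starts at zero. This keeps $\bar Q_t$
below $Q^*$, so that a fixed policy generates the word. Above $Q^*$ the
relevant actions depend on the trajectory, and the independence used in
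Lemma~\ref{lem:word} is lost. Our tracking bound is also too coarse to
give the cubic rate of \citet{peng2026td} for policy evaluation. We have
not revisited the lower bounds of either paper.

{\small\setlength{\bibsep}{2pt}
}

\appendix

\section{Proof of the Constant-Step Theorems}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Proposition~\ref{prop:tracking} with $L=\log(4(d+T)/\delta)$ and
Proposition~\ref{prop:forgetting} with $\rho=(4dH/\delta)e^{-T/(8F)}$.
Each fails with probability at most $\delta/2$. Since $8F=8+16\hstar$, the
triangle inequality gives \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L_T\ge\log(4(d+T)/\delta)\ge1$. Thus $\eta\le1$, and the first
term of \eqref{eq:general} is at most $3\varepsilon/64$. Condition
\eqref{eq:samples} gives
\[
 \frac{\eta\mumin T}{16H}=\frac{\varepsilon^2\mumin T}{2^{16}H^4L_T}\ge L_T,
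 \qquad
 T\ge2^{16}(1+\hstar)L_T\ge(8+16\hstar)L_T.
\]
Since $e^{-L_T}\le\delta\varepsilon/(64dH)$, the other two terms are at
most $\varepsilon/64$ and $4\varepsilon/64$. The sum of the three is at
most $\varepsilon/8$.
\end{proof}

\section{Proof for the Calibrated Step Size}
\label{app:calibrated}
\begin{proof}[Proof of Corollary~\ref{cor:calibrated}]
Condition \eqref{eq:calibrated-samples} implies $\mumin n\ge1$,
$1/n\le\varepsilon$, and $n\ge8FL_n$. In particular,
\begin{equation}\label{eq:small}
 e^{-n/(8F)}\le e^{-L_n}\le\frac{\delta\varepsilon}{64dH}.
\end{equation}

We first bound the counts. When $G=I$, the random word repeats a single
letter. Lemma~\ref{lem:word} then says that
$\Prob(N_n(x)<\mumin n/16)\le2e^{-n/(8F)}$ for every $x$.

For the other direction, fix $x$ with $\mu(x)=\mumin$ and put
$w_j(y)=\E_y[(1-\kappa)^{\tau_x^+}\mathbf 1_{\{\tau_x^+\le j\}}]$.
Starting from $w_0=0$, induction with \eqref{eq:first-step} gives
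\[
 w_{j+1}(y)\le(1-\kappa)\bigl[1-\tfrac\kappa2(h(y,x)-1)\bigr]
 \le1-\tfrac\kappa2h(y,x),
\]
because the bracket is at least $1/2$. Hence
$\E_x(1-\kappa)^{\tau_x^+}\le e^{-\kappa/(2\mumin)}$. Let
$k=\lceil5\mumin n\rceil\le6\mumin n$. If $N_n(x)>k$, then the first $k$
excursions from $x$ have total length less than $n$. These excursions are
independent and $1-\kappa\ge e^{-2\kappa}$, so Markov's inequality gives
\[
 \Prob(N_n(x)>k)\le e^{2\kappa n-\kappa k/(2\mumin)}\le e^{-n/(4F)}.
\]
By \eqref{eq:small} and a union bound, the event
$\mumin n/16\le M_n\le6\mumin n$ has probability at least $1-\delta/2$.

On this event, \eqref{eq:calibrated-samples} gives
\[
 \frac{16H\ell_n}{\mumin n}\le\frac{2^{18}H\ell_n}{M_n}
 \le\frac{\varepsilon^2}{64H^3L_n}\le\frac1H,
\]
so $\widehat\eta=2^{18}H\ell_n/M_n$. Condition on $\mathcal F_n$, which
fixes $\widehat\eta$ and the starting pair of the training run, and apply
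Theorem~\ref{thm:general} with $T=n$ and failure probability $\delta/2$.
By the last display and \eqref{eq:small}, its three terms are at most
$3\varepsilon/8$, $He^{-\ell_n}\le\varepsilon/16$, and $\varepsilon/8$.
Their sum is less than $\varepsilon$.
\end{proof}

\end{document}
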